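# How Local Is the Estimation of an Optimal Transport Map?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise central limit theorem for Brenier maps on the flat torus has a purely local limit, but it assumes that the densities are smooth everywhere. We ask how large the smooth region has to be. In dimension $d\ge3$, we consider densities which are $t$-Hölder on the torus and $s$-Hölder within distance $r_n$ of a point and of its image. We determine the minimax exponent for estimating the map at that point as a function of $s$, $t$ and $r_n$. To retain the smooth rate, it may suffice to have smoothness over one bandwidth, it may be necessary to have it over a polynomially larger ball, or no ball may suffice. We also find the bandwidths for which a kernel plugin estimator keeps its Gaussian limit under local smoothness.

## 1. Introduction

Brenier maps serve in statistics as multivariate quantile functions and as a canonical way of matching two populations. In both roles, one often wants to know where a given point is sent. Let $P,Q$ be laws on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge3$, with positive densities $p,q$, and let $T$ be the Brenier map from $P$ to $Q$. Manole, Balakrishnan, Niles-Weed and Wasserman (2023) proved that if $p,q\in C^s(\mathbb T^d)$ with $s>2$, then a suitably undersmoothed kernel plugin estimator with bandwidth $h$ satisfies
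$$\sqrt{nh^{d-2}}\,\big(\hat T_n(x)-T(x)\big)\rightsquigarrow N(0,\Sigma(x)).\tag{1}$$
With $h\asymp n^{-1/(2s+d)}$, their estimator attains the pointwise rate $n^{-(s+1)/(2s+d)}$, up to an arbitrarily small loss in the exponent.

The covariance $\Sigma(x)$ involves only $p(x)$, $\nabla T(x)$ and the kernel. For density estimation, the analogous statements need smoothness only on a window of width $h$. A transport map, however, responds to mass everywhere. We therefore ask:

> *On how large a neighbourhood of $x$ and $T(x)$ must the densities be smooth?*

We observe $n$ points from each of $P$ and $Q$, all independent. The case of known $P$ is discussed in Remark 6.

**Theorem (Informal).** *Let $p,q$ be $t$-Hölder everywhere, and $s$-Hölder within distance $r_n\asymp n^{-b}$ of $x$ and $T(x)$ respectively, where $0<t\le s$ and $0\le b<1/(d+2t)$. The minimax risk for $T(x)$ is $n^{-\kappa+o(1)}$, where $\kappa$ is the smallest of*
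$$\kappa_1=\frac{s+1}{2s+d},\quad \kappa_2=\frac{1-(d-2)b}{2},\quad \kappa_3=\frac{(1+2t)(1+t)}{d+2t},\quad \kappa_4=\frac{(1+2t)(2-db)}{d+4t}.\tag{2}$$

A linearization predicts the first two exponents. The last two are nonlinear effects of the rough region. For example, if $d=3$ and $t=1/10$, no amount of smoothness on a fixed ball raises the exponent above $33/80$.

Global minimax rates for Brenier maps are due to Hütter and Rigollet (2021) and Manole et al. (2024). First derivatives of the map with respect to the densities were studied by Loeper (2005), González-Sanz and Sheng (2024), and Caja-Lopez et al. (2026). González-Sanz et al. (2026) and Kono (2026) obtained root-$n$ limit laws for potentials and for averages of the map, in low dimension and for $C^{1,\alpha}$ densities. These works impose their regularity assumptions on the whole domain. We know of no earlier result on the statistical cost of roughness away from the point of interest.

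Here is the idea behind (2). Suppose that $p$ and $q$ oscillate in some region with frequency $N$ and amplitude $N^{-t}$, a quarter period out of phase. The displacement oscillates with amplitude $N^{-1-t}$ and is correlated with $p$. It therefore carries a net flux of order $N^{-1-2t}$, whose return flow moves distant points by the same amount. This flux can be hidden in two ways. The oscillations can be made undetectable, which gives $\kappa_4$. Alternatively, their relative phase can be altered by a slower deformation which is too small to estimate, which gives $\kappa_3$. For the upper bound, we estimate averages of $T$ near $x$ by a Taylor expansion of high order, and recover $T(x)$ from an interior elliptic estimate.

Several of our tools are classical. The last step is modelled on the analysis of pollution in finite element methods by Nitsche and Schatz (1974). Truncated higher-order corrections go back to Kerkyacharian and Picard (1996) and Robins et al. (2008), and we use them with sample splitting, as in Koltchinskii and Li (2023). The lower bounds use random signs, as in Birgé and Massart (1995), and moment matching, as in Lepski et al. (1999).

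### 1.1. Outline

Section 2 states the results. Section 3 expands the Monge–Ampère equation, and Section 4 treats local averages of the map. Section 5 proves the statistical theorems, and Section 6 describes what remains open.

### 1.2. Notation

Fix $d\ge3$, $0<t\le s$ and $\Lambda\ge2$. The point of interest is the origin, and $B_R=B(0,R)$. We write $\|\cdot\|_\varrho$ for the $L^\varrho(\mathbb T^d)$ norm. Operators act componentwise on pairs, such as $\mu=(p,q)$ and the pair of empirical measures $\mu_n=(P_n,Q_n)$.

Constants in $\lesssim$ do not depend on $n$, on the scales involved, or on the densities within the class considered. We write $a\lessapprox a'$ if $a\le C_\eta n^\eta a'$ for every $\eta>0$. The sample size is always taken large.

Fix an even Schwartz kernel $K$ whose Fourier transform $\widehat K(\xi)=\int K(x)e^{-2\pi i\xi\cdot x}dx$ equals one on $B_1$ and vanishes outside $B_2$. Let $S_N$ be convolution with $N^dK(N\cdot)$. Its range lies in the space $\mathcal T_N$ of real trigonometric polynomials with frequencies $|\xi|\le2N$. Let $\mathcal R=\nabla\Delta^{-1}$, with $\mathcal R1=0$.

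The operator $\mathcal R(I-S_N)$ is convolution with $N^{d-1}\Theta(N\cdot)$, where $\Theta$ is integrable, decays rapidly, and has all moments zero. Taylor's formula gives
$$\|(I-S_N)f\|_\infty+N\|\mathcal R(I-S_N)f\|_\infty\lesssim N^{-t}\|f\|_{C^t}.\tag{3}$$
Likewise, if $\|f\|_\infty+\|f\|_{C^s(B(x,r))}\lesssim1$, then for every $j$,
$$|\mathcal R(I-S_N)f(x)|\lesssim N^{-1-s}+(Nr)^{-j}.\tag{4}$$
Since $d\ge3$, the periodic kernels of $S_N$ and $N\mathcal RS_N$ have supremum and squared $L^2$ norm $O(N^d)$. For bounded densities and $N^d\le n$, Bernstein's inequality and a union bound over a grid give, with probability $1-O(n^{-2})$,
$$\|S_N(\mu_n-\mu)\|_\infty+N\|\mathcal RS_N(\mu_n-\mu)\|_\infty\lesssim\sqrt{N^d/n}\,\log n.\tag{5}$$

### 1.3. Background on Periodic Transport and Elliptic Equations

Call a pair of densities *regular* if both are at least $1/\Lambda'$ and have $C^\gamma$ norm at most $\Lambda'$. Here $\gamma\in(0,t\wedge1)$ is small and $\Lambda'$ is large, and neither depends on $n$. The following facts are known.

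**Lemma 1.** *(i) For a regular pair $\mu=(p,q)$, the Brenier map is $T_\mu=\nabla\varphi_\mu$, where $\varphi_\mu$ is the convex solution, unique up to a constant, of*
$$q(\nabla\varphi)\det\nabla^2\varphi=p,\qquad \varphi-|\cdot|^2/2\ \text{ periodic}.$$
*Moreover $\|T_\mu-\mathrm{Id}\|_{C^{1+\gamma}}\le C$ and $\nabla T_\mu\succeq I/C$.*

*Let $A\succeq I/C$ be a symmetric matrix field with $\|A\|_{C^\gamma}\le C$.*

*(ii) If $\operatorname{div}(A\nabla u)=\operatorname{div}H$ on $\mathbb T^d$, then $\|\nabla u\|_\varrho\lesssim\|H\|_\varrho$ for $1<\varrho<\infty$.*

*(iii) If this equation holds on $B_R$, $R\le1$, then for $0<\gamma'\le\gamma$,*
$$\|\nabla u\|_{L^\infty(B_{R/2})}+R^{\gamma'}[\nabla u]_{C^{\gamma'}(B_{R/2})}\lesssim R^{-1}\operatorname{osc}_{B_R}u+\|H\|_{C^{\gamma'}(B_R)}.$$

*(iv) The periodic Green's function of $\operatorname{div}(A\nabla\cdot)$ satisfies $|\nabla_z^jG_A(z,x)|\lesssim|z-x|^{2-d-j}$ for $j=0,1$, with distance measured on the torus.*

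For (i), see Caffarelli (1992), Cordero-Erausquin (1999) and Manole et al. (2023, Theorem 1). For (ii), see Giaquinta and Martinazzi (2012, Chapter 7). Part (iii) is a rescaling of Gilbarg and Trudinger (2001, Theorem 8.32). For (iv) with $j=0$ see Josien (2019); the case $j=1$ then follows from (iii). By compactness and uniqueness, uniform convergence of regular pairs implies $C^1$ convergence of their maps.

## 2. Main Results

Let $\mathcal H$ be the set of pairs of densities with $p,q\ge1/\Lambda$ and $\|p\|_{C^t},\|q\|_{C^t}\le\Lambda$. Our model is
$$\mathcal P(r)=\big\{\mu\in\mathcal H:\ \|p\|_{C^s(B_r)}\le\Lambda,\ \ \|q\|_{C^s(B(T_\mu(0),r))}\le\Lambda\big\},$$
with $r=r_n=n^{-b}/8$ and $0\le b<1/(d+2t)$.

### 2.1. Derivatives of the Brenier Map

Our main analytic tool bounds derivatives of every order with respect to the densities.

**Theorem 2.** *Let $N\ge1$, let $\mu\in\mathcal T_N^2$ be regular, and let $f_1,\dots,f_k\in\mathcal T_N^2$ have mean zero. If $1<\varrho_i<\infty$ and $1/\varrho=\sum_i1/\varrho_i<1$, then*
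$$\|D^kT_\mu[f_1,\dots,f_k]\|_\varrho\lesssim N^{k-1}\prod_i\|\mathcal Rf_i\|_{\varrho_i}.\tag{6}$$
*Furthermore, for every $\eta>0$,*
$$\|D^kT_\mu[f_1,\dots,f_k]\|_\infty\lesssim N^{k-1+\eta}\prod_i\|\mathcal Rf_i\|_\infty.\tag{7}$$

Thus the small parameter in a Taylor expansion is the displacement $\mathcal Rf$ divided by the shortest wavelength $1/N$.

### 2.2. Central Limit Theorem under Local Smoothness

Let $\hat T_n$ be the Brenier map between the kernel estimators $S_{1/h}P_n$ and $S_{1/h}Q_n$ when both are positive, and the identity otherwise. With $\mathcal M=\nabla T_\mu(0)^{-1}$, set
$$\Sigma_\mu=\frac1{p(0)}\int_{\mathbb R^d}\xi\xi^\top\,\frac{\widehat K(\xi)^2+\widehat K(\mathcal M\xi)^2}{(2\pi\langle\mathcal M\xi,\xi\rangle)^2}\,d\xi .$$
The second summand gives the covariance in (1), and the first accounts for sampling from $P$.

**Theorem 3.** *Let $h=n^{-a}$ with $\max\{b,1/(d+2s)\}<a<1/d$.*

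*(i) If $a>1/(d+4t)$, then along every sequence of pairs $\mu\in\mathcal P(r_n)$,*
$$\sqrt{nh^{d-2}}\;\Sigma_\mu^{-1/2}\big(\hat T_n(0)-T_\mu(0)\big)\rightsquigarrow N(0,I_d).$$

*(ii) If $a<1/(d+4t)$, there is a sequence in $\mathcal P(1/8)$ along which $\sqrt{nh^{d-2}}\,|\hat T_n(0)-T_\mu(0)|\to\infty$ in probability.*

The plugin estimator thus behaves as if the smoothness were $\min\{s,2t\}$.

### 2.3. Minimax Rate and Critical Radius

Let $\mathfrak M_n=\inf_{\hat T}\sup_{\mu\in\mathcal P(r_n)}\mathbb E|\hat T-T_\mu(0)|$, and let $\kappa=\min_i\kappa_i$ be as in (2).

**Theorem 4.** *For every $\epsilon>0$,*
$$n^{-\kappa}(\log n)^{-1-2t}\ \lesssim\ \mathfrak M_n\ \lesssim\ n^{-\kappa+\epsilon}.$$

Solving $\kappa=\kappa_1$ for $b$ answers our question.

**Corollary 5.** *The smooth exponent $\kappa_1$ is attainable if and only if $\kappa_1\le\kappa_3$ and*
$$b\le\min\left\{\frac1{2s+d},\ \frac1d\Big(2-\frac{(d+4t)\kappa_1}{1+2t}\Big)\right\}.$$

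For instance, let $d=12$ and $t=1$.

- If $1<s\le5$, smoothness over one bandwidth suffices.
- If $5<s<14$, the critical radius tends to zero polynomially more slowly than the bandwidth. At $s=9$ it is $n^{-1/54}$, while the bandwidth is $n^{-1/30}$.
- If $s>14$, even a fixed ball is not enough.

**Remark 6 (Low dimensions and a known source).** For $d\le6$, the term $\kappa_4$ is redundant. Indeed, $\kappa_4-\kappa_2$ is affine in $b$, positive at $b=1/(d+2t)$, and nonnegative at $b=0$ if $t\ge d/4-1$. If $t<d/4-1$, these two decreasing functions cross at the value $(d-4)(1+2t)/(d^2-4d-8t)$, which is at least $\kappa_3$ exactly when $8t\ge d(d-6)$. Hence for $3\le d\le6$, either one bandwidth suffices or no radius does.

In these dimensions Theorem 4 also holds when $P$ is known, as in Manole et al. (2023). The upper bound follows by simulating from $P$. The lower bounds for $\kappa_1$, for $\kappa_2$, and for $\kappa_3$ with $t<1$ each use a single $P$ for each $n$, while $\kappa_3>1/2$ for $t\ge1$.

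## 3. Expansions of the Monge–Ampère Equation

### 3.1. An Exact Linear Equation

**Lemma 7.** *Let $\mu=(p,q)$ and $\mu'=(p',q')$ be regular. Put $T=T_\mu$, $w=\varphi_{\mu'}-\varphi_\mu$, $T_\lambda=T+\lambda\nabla w$ and $(U,V)=\mathcal R(\mu'-\mu)$. Then, weakly,*
$$\operatorname{div}(\bar A\nabla w)=\operatorname{div}\big(U-\operatorname{cof}(\nabla T)V(T)\big),\qquad \bar A=\int_0^1q'(T_\lambda)\operatorname{cof}(\nabla T_\lambda)\,d\lambda .$$

*Proof.* The cofactor matrix of a Hessian is divergence-free. For smooth functions, this gives
$$\partial_\lambda\big[q'(T_\lambda)\det\nabla T_\lambda\big]=\operatorname{div}\big(q'(T_\lambda)\operatorname{cof}(\nabla T_\lambda)\nabla w\big),$$
$$(\operatorname{div}V)(T)\det\nabla T=\operatorname{div}\big(\operatorname{cof}(\nabla T)V(T)\big).$$
Integrate the first identity in $\lambda$. Both identities then extend to our setting by mollification. By the two Monge–Ampère equations,
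$$\operatorname{div}(\bar A\nabla w)=p'-q'(T)\det\nabla T=(p'-p)-(q'-q)(T)\det\nabla T,$$
and the second identity finishes the proof. ∎

By Lemma 1(i), $\bar A$ is uniformly elliptic and bounded in $C^\gamma$.

### 3.2. Proof of Theorem 2

Write $g\in\mathcal G_\varrho$ if $\|\nabla^jg\|_\varrho\le C_jN^j$ for all $j\ge0$, with constants independent of $N$. These classes multiply according to Hölder's inequality. By Bernstein's inequality for polynomials, $\mathcal G_\varrho$ contains the elements of $\mathcal T_N$ with bounded $L^\varrho$ norm. Let $T=T_\mu$ and $A=p(\nabla T)^{-1}$. We record three facts.

**(a)** *The fields $\nabla T$, $(\nabla T)^{-1}$ and $A$ lie in $\mathcal G_\infty$.* For any $x$, the function
$$\tilde\varphi(z)=N^2\big[\varphi_\mu(x+z/N)-\varphi_\mu(x)-T(x)\cdot z/N\big]$$
is uniformly convex and bounded in $C^{2+\gamma}(B_1)$. It solves $\det\nabla^2\tilde\varphi=p(x+z/N)/q(T(x)+\nabla\tilde\varphi/N)$, and the rescaled densities have bounded derivatives of all orders. The Schauder bootstrap bounds all derivatives of $\tilde\varphi$ at zero.

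**(b)** *Composition with $T$ or $T^{-1}$ preserves $\mathcal G_\varrho$.* This follows from (a), the chain rule and a change of variables, since $T^{-1}$ is the map of the pair $(q,p)$.

**(c)** *If $\operatorname{div}(A\nabla u)=\operatorname{div}H$ with $H\in\mathcal G_\varrho$ and $1<\varrho<\infty$, then $\nabla u\in\mathcal G_\varrho$.* Differentiate the equation $j$ times and apply Lemma 1(ii), by induction on $j$.

Now normalize $(U_i,V_i)=\mathcal Rf_i$ to have $L^{\varrho_i}$ norm $1/N$. Let $\varphi$ be the potential of $(p_\theta,q_\theta)=\mu+\sum_i\theta_if_i$. The linearization $\operatorname{div}(A\nabla\cdot)$ is invertible on mean-zero Hölder spaces. By the implicit function theorem, $\nabla\varphi$ is therefore smooth in $(\theta,x)$ near $\theta=0$. Writing $\partial_i=\partial/\partial\theta_i$, Lemma 7 yields
$$\operatorname{div}(A_\theta\nabla\partial_i\varphi)=\operatorname{div}\big(U_i-\operatorname{cof}(\nabla^2\varphi)V_i(\nabla\varphi)\big),\qquad A_\theta=p_\theta(\nabla^2\varphi)^{-1}.\tag{8}$$

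For $I\subseteq\{1,\dots,k\}$, let $\partial_I$ be the mixed derivative at $\theta=0$, and let $\mathcal G(I)$ be the class with exponent $(\sum_{i\in I}1/\varrho_i)^{-1}$. We claim that $N\nabla\partial_I\varphi\in\mathcal G(I)$ for every nonempty $I$.

Assume the claim for proper subsets of $I$, fix $i\in I$, and let $J\subseteq I\setminus\{i\}$. Then $\partial_J\nabla^2\varphi$ and $\partial_Jp_\theta$ lie in $\mathcal G(J)$, hence so do $\partial_JA_\theta$ and $\partial_J\operatorname{cof}\nabla^2\varphi$. Also, $\partial_J[NV_i(\nabla\varphi)]$ is a sum, over partitions $J_1,\dots,J_m$ of $J$, of the terms
$$N^{1-m}(\nabla^mV_i)(T)\big[N\nabla\partial_{J_1}\varphi,\dots,N\nabla\partial_{J_m}\varphi\big].$$
These lie in $\mathcal G(J\cup\{i\})$ by (b). Applying $N\partial_{I\setminus\{i\}}$ to (8) thus gives $\operatorname{div}(A\,N\nabla\partial_I\varphi)=\operatorname{div}H$ with $H\in\mathcal G(I)$, and (c) proves the claim.

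The case $I=\{1,\dots,k\}$ is (6). Sobolev's inequality on balls of radius $1/N$ gives $\|g\|_\infty\lesssim N^{d/\varrho}$ for $g\in\mathcal G_\varrho$. Taking all $\varrho_i$ large proves (7). ∎

### 3.3. The Drift Caused by Distant Oscillations

Let $G$ solve $\Delta G=\delta_0-1$ on $\mathbb T^d$, and put $\Gamma(x)=(\partial_1G)(-x)$, where $\partial_1$ now denotes $\partial/\partial x_1$. Then $\Gamma$ is harmonic off the origin, and $\partial_1v(0)=\int\Gamma\Delta v$ for periodic $v\in C^2$.

Let $R\le1/8$ be either fixed or tending to zero. There is a cube $E$ of side $\asymp R$, disjoint from $B_{2R}$, on which $\partial_1\Gamma$ has constant sign and $|\partial_1\Gamma|\asymp R^{-d}$. For small $R$, take a cube around $3Re_1$ and use that $G+c_d|x|^{2-d}$ is smooth near zero. For fixed $R$, use that $\partial_1\Gamma$ is real analytic off the origin and not identically zero.

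**Lemma 8.** *Consider a sequence of the following data, with $NR\to\infty$.*

- *Smooth functions $\alpha,\beta$ supported in $E$, with $\|\nabla^j\alpha\|_\infty+\|\nabla^j\beta\|_\infty\le C_jN^{j-2-t}$ for all $j$.*
- *A smooth Brenier map $T_0$ such that $T_0-\mathrm{Id}$ vanishes outside $E$, is locally constant near the supports of $\alpha$ and $\beta$, and has supremum $o(RN^{-t})$.*

*Let $p=1+\Delta\alpha$ and $q=(T_0)_\#(1+\Delta\beta)$. Assume that $\mu=(p,q)\in\mathcal H$ and that $q\to1$ uniformly. Then eventually $\mu\in\mathcal P(R)$, and*
$$\langle T_\mu(0),e_1\rangle=-\int(\nabla\Gamma\cdot\nabla\beta)\,\Delta\alpha+o(N^{-1-2t}).$$

*Proof.* **Step 1: First-order approximation.** Write $T_\mu=T_0+\nabla v$. Lemma 7, applied to $(1+\Delta\beta,q)$ and $(p,q)$, gives $\operatorname{div}(\bar A\nabla v)=\Delta(\alpha-\beta)$. Both pairs tend uniformly to $(1,1)$, so $\nabla^2v\to0$ and $\bar A\to I$ uniformly. The energy estimate gives
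$$\|\nabla v\|_2\lesssim R^{d/2}N^{-1-t},\qquad\|\nabla v-\nabla(\alpha-\beta)\|_2=o(R^{d/2}N^{-1-t}).\tag{9}$$
Averaging $\nabla v$ over balls of radius $R$ shows that $\|\nabla v\|_\infty=o(R)$. Since $p=q=1$ on $B_{2R}$, it follows that $\mu\in\mathcal P(R)$.

**Step 2: Removing the singularity.** On $B_R$ we have $\det(I+\nabla^2v)=1$. Thus both $\operatorname{div}(\bar A\nabla v)=0$ and $\operatorname{tr}(\bar A\nabla^2v)=0$ hold there. Poincaré's inequality, local boundedness and Schauder's estimate (Gilbarg and Trudinger, 2001, Theorems 8.17 and 6.2) give $|\nabla^2v|\lesssim N^{-1-t}/R$ on $B_{R/2}$. Expanding the determinant, $|\Delta v|\lesssim N^{-2-2t}/R^2$ there.

Cut $\Gamma$ off inside $B_{R/2}$ to obtain a smooth function $g$ with $\|\nabla^jg\|_\infty\lesssim R^{1-d-j}$. Since $\int_{B_R}|\Gamma|\lesssim R$ and $NR\to\infty$,
$$\partial_1v(0)=-\int\nabla g\cdot\nabla v+o(N^{-1-2t}).\tag{10}$$

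**Step 3: Conservation of mass.** The function $g\circ T_0$ is harmonic near the supports of $\alpha$ and $\beta$. Hence
$$\int g(T_\mu)\,p=\int g\,q=\int g(T_0)(1+\Delta\beta)=\int g(T_0)\,p .$$
Taylor's formula and (9) now give
$$\Big|\int(\nabla g\cdot\nabla v)\,p\Big|\lesssim R^{-1-d}\big(\|\nabla v\|_2^2+\|T_0-\mathrm{Id}\|_2\|\nabla v\|_2\big)=o(N^{-1-2t}).$$
Adding this integral to (10) and using (9) again,
$$\partial_1v(0)=\int\big(\nabla g\cdot\nabla(\alpha-\beta)\big)\Delta\alpha+o(N^{-1-2t}).$$
Finally, integration by parts gives
$$\int(\nabla g\cdot\nabla\alpha)\Delta\alpha=\int\Big(\tfrac12\Delta g\,|\nabla\alpha|^2-\nabla^2g[\nabla\alpha,\nabla\alpha]\Big)=O(N^{-2-2t}/R).\qquad∎$$

## 4. Bias and Variance Bounds for Local Averages

Fix $b'>b$ and let $\ell=n^{-b'}$. For a smooth probability density $\zeta$ supported in $B_1$, define
$$F_z(\mu)=\int\zeta_z\,T_\mu,\qquad \zeta_z=\ell^{-d}\zeta\big((\cdot-z)/\ell\big),\qquad z\in\mathcal Z=\ell\mathbb Z^d\cap B_r .$$
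These averages, together with the nearby densities, control $T_\mu(0)$.

**Lemma 9.** *In the setting of Lemma 7, let*
$$\delta=\max_{z\in\mathcal Z}|F_z(\mu')-F_z(\mu)|+\|U\|_{L^\infty(B_{r/4})}+\|V\|_{L^\infty(B(T_\mu(0),r/4))}.$$
*Then $|T_{\mu'}(0)-T_\mu(0)|\lessapprox\delta+1/n$.*

*Proof.* Let $H=U-\operatorname{cof}(\nabla T)V(T)$. Since $T$ is Lipschitz, $|H|\lesssim\delta$ on $B_{cr}$ for a small constant $c$. Also $\|H\|_{C^\gamma}\lesssim1$. For $\eta\in(0,1)$ and $\gamma'=\eta\gamma$, interpolation gives $\|H\|_{C^{\gamma'}(B_{cr})}\lesssim n^\eta(\delta+1/n)$.

Put $m(R)=\sup_{B_R}|\nabla w|$, and let $C\ell\le R\le cr$. At each point of $B_{R/4}$, compare $\nabla w$ with its $\zeta_z$-average for the nearest $z\in\mathcal Z$. Lemma 1(iii) gives
$$m(R/4)\le\delta+C(\ell/R)^{\gamma'}\big(m(R)+n^\eta(\delta+1/n)\big).$$
Starting from $m(cr)\lesssim1$, iterate this $\lceil1/(\gamma'(b'-b))\rceil$ times. We obtain $|\nabla w(0)|\lesssim n^\eta(\delta+1/n)$. ∎

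In the rest of this section, $F$ denotes one coordinate, say the first, of some $F_z$.

**Lemma 10.** *If $\mu\in\mathcal H$ and $N\asymp n^a$ with $a>b'$, then $|F(S_N\mu)-F(\mu)|\lessapprox N^{-1-2t}$.*

*Proof.* Fix a small $\eta>0$. For $L\ge N$, let $M=L^{1-\eta}$, so that $M\ge1/\ell$. Put $f=(f_p,f_q)=(S_{2L}-S_L)\mu$, and let $\nu$ lie on the segment from $S_L\mu$ to $S_{2L}\mu$. By (3) and (7) with $k=2$,
$$\big|DF(\nu)[f]-DF(S_M\mu)[f]\big|\lesssim L^{1+\eta}L^{-1-t}M^{-1-t}=L^{-1-2t+(2+t)\eta}.$$

Let $A,T$ correspond to $S_M\mu$, and let $u$ be the mean-zero solution of $\operatorname{div}(A\nabla u)=-\partial_1\zeta_z$. By (8) and self-adjointness,
$$DF(S_M\mu)[f]=\int u\,f_p-\int(u\circ T^{-1})\,f_q .$$
By facts (b) and (c) of Section 3.2 at frequency $M$, the $j$th derivatives of $u$ and $u\circ T^{-1}$ have $L^2$ norm $O(M^{d/2+j})$. As $f$ has only frequencies $|\xi|\ge L$, the last display is $O(M^{d/2}(M/L)^j)$ for every $j$, which is negligible.

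Hence $|F(S_{2L}\mu)-F(S_L\mu)|\lesssim L^{-1-2t+(2+t)\eta}$. Sum over $L=2^iN$, $i\ge0$, and use $F(S_L\mu)\to F(\mu)$. ∎

**Proposition 11.** *Let $b'<1/(d+2t)$, and let $\kappa'$ be the value of $\min\{\kappa_2,\kappa_3,\kappa_4\}$ at $b'$. For every small $\epsilon>0$, there is an estimator with*
$$\sup_{\mu\in\mathcal H}\mathbb E|\hat F-F(\mu)|\lessapprox n^{-\kappa'+(1+2t)\epsilon}.$$

*Proof.* **Step 1: The estimator.** Let $N_0=n^{1/(d+2t)}$ and $N_j=2^jN_0$. Let $\bar N=N_J$ be the largest of these satisfying
$$\bar N\le n^{-\epsilon}\min\big\{N_0^{1+t},\ (n^2\ell^d)^{1/(d+4t)}\big\}.\tag{11}$$
It exists for small $\epsilon$, and $N_0\le\bar N\le N_0^2$. It suffices to achieve the error $(n\ell^{d-2})^{-1/2}+\bar N^{-1-2t}$, in the sense of $\lessapprox$.

Let $m=\lceil1/\epsilon\rceil$. Split the data into $m+1$ groups of comparable size, with empirical pairs $\mu^{(0)},\dots,\mu^{(m)}$, and let $\hat\mu=S_{N_0}\mu^{(0)}$. Put $\Pi_0=S_{N_0}$ and $\Pi_j=S_{N_j}-S_{N_{j-1}}$ for $j\ge1$. Define
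$$g_0=\Pi_0\mu-\hat\mu,\qquad g_j=\Pi_j\mu\ \ (j\ge1),\qquad\hat g_j^{(i)}=g_j+\Pi_j(\mu^{(i)}-\mu).$$
The $\hat g^{(i)}_j$ are functions of the data alone. Let $\mathcal J_k$ be the set of $\mathbf j\in\{0,\dots,J\}^k$ with $\sum_ij_i-\max_ij_i\le J$, and set
$$\hat F=F(\hat\mu)+\sum_{k=1}^m\frac1{k!}\sum_{\mathbf j\in\mathcal J_k}D^kF(\hat\mu)\big[\hat g^{(1)}_{j_1},\dots,\hat g^{(k)}_{j_k}\big].$$
We set $\hat F=0$ if $\hat\mu$ is not regular, and we clip $\hat F$ to a fixed interval containing the range of $F$.

We may therefore condition on $\mu^{(0)}$ and assume that it satisfies (5) at frequency $N_0$. Then $\hat\mu$ is regular, because $\|g_0\|_{C^\gamma}\lesssim N_0^{\gamma-t}\log n$. Moreover $\|\mathcal Rg_j\|_\infty\lessapprox N_j^{-1-t}$ for all $j$.

**Step 2: Bias.** Lemma 10 allows us to replace $F(\mu)$ by $F(S_{\bar N}\mu)=F(\hat\mu+\sum_jg_j)$. By (7) and (11), its Taylor expansion of order $m$ at $\hat\mu$ has remainder $\lessapprox(\bar N/N_0^{1+t})^m\le1/n$.

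The expansion has $O((\log n)^m)$ terms indexed by $(k,\mathbf j)$, so it suffices to treat one. Write
$$N=\max_iN_{j_i},\qquad \vartheta=N/N_0^{1+t}\le1,\qquad X=2^{\sum_ij_i-\max_ij_i}.$$
Theorem 2 applies at this frequency $N$, and gives
$$\big|D^kF(\hat\mu)[g_{j_1},\dots,g_{j_k}]\big|\lessapprox\mathsf B:=N^{k-1}\prod_iN_{j_i}^{-1-t}=N^{-1-t}\vartheta^{k-1}X^{-1-t}.$$
If $\mathbf j\notin\mathcal J_k$, then $k\ge3$ and $X\ge\bar N/N_0$, so $\mathsf B\le\vartheta N^{-t}\bar N^{-1-t}$. This is at most $\bar N^{-1-2t}$ provided that $N^{1-t}\bar N^t\le N_0^{1+t}$. For $t\le1$, that inequality follows from $N\le\bar N\le N_0^{1+t}$. For $t>1$, it follows from $N\ge N_0$ and $\bar N\le N_0^2$.

**Step 3: Variance.** Let $\mathbf j\in\mathcal J_k$. The error in estimating the corresponding term is $\sum_{I\ne\emptyset}Z_I$, where $Z_I$ has the argument $\Pi_{j_i}(\mu^{(i)}-\mu)$ in each slot $i\in I$, and $g_{j_i}$ in the others.

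Let $W_i$ be independent pairs of Gaussian white noises with the constant mode removed. Since the densities are bounded, every linear form $\lambda$ satisfies
$$\mathbb E\,\lambda\big(\Pi_j(\mu^{(i)}-\mu)\big)^2\lesssim n^{-1}\,\mathbb E\,\lambda(\Pi_jW_i)^2=n^{-1}\sup_{\|f\|_2\le1,\ \int f=0}\lambda(\Pi_jf)^2.\tag{12}$$
By independence, in bounding $\mathbb EZ_I^2$ we may replace the random arguments by $n^{-1/2}\Pi_{j_i}W_i$, one at a time. The Gaussian maximal inequality gives
$$n^{-1/2}\big(\mathbb E\|\mathcal R\Pi_jW_i\|_\infty^2\big)^{1/2}\lessapprox n^{-1/2}N_j^{d/2-1}=N_j^{-1-t}\,2^{j(t+d/2)}.$$
Next, apply (6) with all exponents but one very large, and then Hölder's inequality against $\zeta_z$. For $2\le\varrho<\infty$, this gives
$$\big|D^kF(\hat\mu)[f_1,\dots,f_k]\big|\lessapprox N^{k-1}\ell^{-d/\varrho}\|\mathcal Rf_{i_0}\|_\varrho\prod_{i\ne i_0}\|\mathcal Rf_i\|_\infty.\tag{13}$$
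Choose $i_0\in I$ to maximize $j_i$, and integrate out $W_{i_0}$ using the identity in (12).

If $j_{i_0}=0$, take $\varrho=2d/(d-2)$ in (13). Sobolev's inequality $\|\mathcal Rf\|_\varrho\lesssim\|f\|_2$ gives
$$(\mathbb EZ_I^2)^{1/2}\lessapprox(n\ell^{d-2})^{-1/2}\vartheta^{k-1},$$
which is small enough.

If $j_{i_0}\ge1$, take $\varrho=2$ and use $\|\mathcal R\Pi_jf\|_2\lesssim N_j^{-1}\|f\|_2$. This gives
$$(\mathbb EZ_I^2)^{1/2}\lessapprox\mathsf B\,(N_{j_{i_0}}\ell)^{-d/2}\prod_{i\in I}2^{j_i(t+d/2)}.$$
The right side is largest for $I=\{1,\dots,k\}$, because $(N/N_{j_{i_0}})^{d/2}\le(N/N_0)^{t+d/2}$. Its value is then
$$\mathsf V=(n\ell^d)^{-1/2}N^{-1}\vartheta^{k-1}X^{d/2-1}.$$
For $k=1$ we have $X=1$ and $N\ge1/\ell$, so $\mathsf V\le(n\ell^{d-2})^{-1/2}$. For $k\ge2$ we use $X\le\bar N/N_0$ and (11):
$$\mathsf V\le(n\ell^d)^{-1/2}N_0^{-1-t}\Big(\frac{\bar N}{N_0}\Big)^{d/2-1}=\frac{\bar N^{d/2-1}}{n\ell^{d/2}}\le\bar N^{-1-2t}.\qquad∎$$

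## 5. Proofs of Main Results

### 5.1. Proof of Theorem 3

Put $N=1/h$, $\nu=S_N\mu$ and $\sigma_n=(nh^{d-2})^{-1/2}$. We first show, for either range of $a$, that
$$\sigma_n^{-1}\Sigma_\mu^{-1/2}\big(\hat T_n(0)-T_\nu(0)\big)\rightsquigarrow N(0,I_d).\tag{14}$$
By passing to subsequences, we may assume that $\mu$ converges uniformly. Then $T_\nu$ and $T_\mu$ converge in $C^1$ to the same limit.

Choose $\gamma$ so small that $a(d+2\gamma)<1$. By (5), the pair $S_N\mu_n$ is regular with probability tending to one. By (5) and (7), the remainder in the first-order expansion at $\nu$ is then $\lessapprox N\sigma_n^2$, and hence is $o(\sigma_n)$.

Let $A$ be the matrix in (8) at $\nu$, and put $\psi(x)=\nabla_zG_A(z,x)|_{z=0}$. The linear term is
$$\int S_N\psi\,d(P_n-P)-\int S_N(\psi\circ T_\nu^{-1})\,d(Q_n-Q).\tag{15}$$
Let $A_0=\lim A(0)=\lim p(0)\mathcal M$, and let $\Phi$ be the decaying fundamental solution of $\operatorname{div}(A_0\nabla\cdot)$ on $\mathbb R^d$. By Lemma 1(iii)–(iv), the functions $h^{d-2}G_A(h\cdot,hx)$ are precompact in $C^1_{\rm loc}(\mathbb R^d\setminus\{x\})$. By dominated convergence, every limit is a decaying fundamental solution with pole $x$. Therefore $h^{d-1}\psi(hx)\to-\nabla\Phi(x)$ for $x\ne0$.

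It follows that $h^{d-1}(S_N\psi)(hx)\to-(K*\nabla\Phi)(x)$, with the bound $C(1+|x|)^{1-d}$ on the rescaled fundamental cube. This bound is square integrable because $d\ge3$. The same argument applies to $\psi\circ T_\nu^{-1}$, rescaled around $T_\nu(0)$, with $(\nabla\Phi)(\mathcal M\cdot)$ in place of $\nabla\Phi$.

The summands in (15) have bounded means. Dominated convergence, Plancherel's theorem and the identity $q(T_\mu(0))=p(0)\det\mathcal M$ show that (15) has covariance $\sigma_n^2(\Sigma_\mu+o(1))$. The summands are $O(h^{1-d})=o(n\sigma_n)$, so Lindeberg's theorem proves (14).

For (i), apply Lemma 9 to $\mu$ and $\nu$, with $b<b'<a$. Lemma 10 and (4) give
$$|T_\nu(0)-T_\mu(0)|\lessapprox h^{1+2t}+h^{1+s}+1/n,$$
which is polynomially smaller than $\sigma_n$.

For (ii), take $R=1/8$, a fixed nonzero $\chi\in C_c^\infty(E)$, and a small $c>0$. With $L=8\pi N$, set
$$\alpha=cL^{-2-t}\chi\cos(Lx_1),\qquad\beta=cL^{-2-t}\chi\sin(Lx_1),\qquad T_0=\mathrm{Id}.$$
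Lemma 8, at frequency $L$, gives $\mu\in\mathcal P(1/8)$ and
$$\langle T_\mu(0),e_1\rangle=c^2L^{-1-2t}\Big(\tfrac12\int\chi^2\partial_1\Gamma+o(1)\Big).$$
Thus $|T_\mu(0)|/\sigma_n\to\infty$. On the other hand, $\widehat\chi$ decays rapidly, so $\nu-(1,1)$ is smaller than every power of $h$. By (7) and (14), $\hat T_n(0)=O_P(\sigma_n)$. ∎

### 5.2. Proof of Theorem 4: Upper Bound

Take $b'=b+\epsilon$ with $\epsilon$ small, and construct the estimators $\hat F_z$ of Proposition 11. Let $(\tilde p,\tilde q)=S_N\mu_n$ with $N=\max\{n^{1/(2s+d)},1/\ell\}$. For $\mu'=(p',q')\in\mathcal P(r)$, define
$$\mathcal D(\mu')=\max_{z\in\mathcal Z}|F_z(\mu')-\hat F_z|+\|\mathcal R(p'-\tilde p)\|_{L^\infty(B_{r/2})}+\|\mathcal R(q'-\tilde q)\|_{L^\infty(B(T_{\mu'}(0),r/2))}.$$
Since $|\mathcal Z|\lesssim n^{d\epsilon}$, Proposition 11, (4) and (5) show that the true pair satisfies $\mathbb E\mathcal D(\mu)\lesssim n^{-\kappa+C\epsilon}$, with $C=C(d,t)$.

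The function $\mathcal D$ is continuous in the uniform norm. We can therefore choose $\mu'$ measurably from a countable dense subset of $\mathcal P(r)$ so that $\mathcal D(\mu')\le\inf\mathcal D+1/n$. Our estimator is $T_{\mu'}(0)$.

Both maps are Lipschitz, so comparison with $F_0$ gives
$$|T_{\mu'}(0)-T_\mu(0)|\le2\mathcal D(\mu)+1/n+C\ell.$$
If $\mathcal D(\mu)>r/20$, this is $O(\mathcal D(\mu))$. Otherwise it is at most $r/4$, so that $B(T_\mu(0),r/4)\subseteq B(T_{\mu'}(0),r/2)$. Lemma 9 then applies with $\delta\le\mathcal D(\mu)+\mathcal D(\mu')$. In both cases the error is $\lessapprox\mathcal D(\mu)+1/n$. As $\epsilon$ is arbitrary, the upper bound follows. ∎

### 5.3. Proof of Theorem 4: Lower Bound

We use Le Cam's method. Suppose that two priors on $\mathcal P(r)$ induce laws for the data within total variation distance $1/2$, and that the values of $T_\mu(0)$ on their supports are $\delta$ apart. Then $\mathfrak M_n\ge\delta/4$.

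Below, $c>0$ is a small constant, and $\omega\in C_c^\infty(B_{1/2})$ equals $x_1$ on $B_{1/4}$.

**Step 1: The exponents $\kappa_1$ and $\kappa_2$.** For $h\le1$, let
$$\tau=c(nh^{d-2})^{-1/2},\qquad\phi(y)=|y|^2/2-\tau h\,\omega(y/h),\qquad p=1,\qquad q=\det\nabla^2\phi,$$
where the perturbation is extended periodically. If $\tau/h$ is small, then $T_\mu=(\nabla\phi)^{-1}$ and $T_\mu(0)=\tau e_1$. Moreover, $q-1$ is supported in $B_{h/2}\setminus B_{h/4}$, and $\|\nabla^j(q-1)\|_\infty\lesssim\tau h^{-1-j}$. Thus $n\|q-1\|_2^2\lesssim c^2$, and Le Cam's bound applies against the pair $(1,1)$.

For $h=n^{-1/(2s+d)}$, we have $\|q-1\|_{C^s}\lesssim c$, so $\mathfrak M_n\gtrsim n^{-\kappa_1}$. For $h=8r$, we have $\tau\le ch^{1+t}$, so $\|q-1\|_{C^t}\lesssim c$, while $q=1$ on $B(T_\mu(0),r)$. Hence $\mathfrak M_n\gtrsim n^{-\kappa_2}$.

**Step 2: The exponent $\kappa_4$.** Let $R=r$ and $N=(n^2r^d)^{1/(d+4t)}$, so that $Nr\to\infty$. Place $L\asymp(Nr)^d$ disjoint balls $B(z_i,1/N)$ in $E$. For a nonzero radial $\alpha_0\in C_c^\infty(B_1)$ and independent uniform signs $\varepsilon_i$, let
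$$\alpha=cN^{-2-t}\sum_i\varepsilon_i\,\alpha_0(N(\cdot-z_i)),\qquad\beta=cN^{-2-t}\sum_i\varepsilon_i\,(\partial_1\alpha_0)(N(\cdot-z_i)).$$
By symmetry, $\int(\nabla\partial_1\alpha_0)\Delta\alpha_0=d^{-1}\|\Delta\alpha_0\|_2^2\,e_1$. Apply Lemma 8 with $T_0=\mathrm{Id}$. For every choice of signs, $\mu\in\mathcal P(r)$ and
$$|T_\mu(0)|\gtrsim N^{-1-2t}\Big(N^{-d}\Big|\sum_i\partial_1\Gamma(z_i)\Big|-o(1)\Big)\gtrsim N^{-1-2t}.$$

Relative to the pair $(1,1)$, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big[\Big(1+u\sum_i\varepsilon_i\varepsilon_i'\Big)^n\Big(1+u'\sum_i\varepsilon_i\varepsilon_i'\Big)^n\Big]\le\exp\big(Ln^2(u+u')^2/2\big)\le e^{Cc^4}.$$
Here $\varepsilon'$ is an independent copy of $\varepsilon$, and $u,u'\lesssim c^2N^{-2t-d}$ are the squared $L^2$ norms of one bump of $p-1$ and of $q-1$. For small $c$, we conclude that $\mathfrak M_n\gtrsim n^{-\kappa_4}$.

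**Step 3: The exponent $\kappa_3$.** If $t\ge1$ then $\kappa_3\ge\kappa_4$, so assume $t<1$. Let
$$R=1/8,\qquad h=n^{-1/(d+2t)},\qquad\tau=ch^{1+t},\qquad m=\lceil\log_2n\rceil,\qquad N=\pi m/\tau .$$
Place $L\asymp h^{-d}$ disjoint balls $E_i=B(z_i,h/2)$ in $E$. For $\theta\in[0,1]^L$, put
$$\phi_\theta(y)=|y|^2/2-\tau h\sum_i\theta_i\,\omega((y-z_i)/h),\qquad T_0=(\nabla\phi_\theta)^{-1}.$$
On $B(z_i,h/5)$, the map $T_0$ is the translation by $\tau\theta_ie_1$. Fix a nonzero $\chi_0\in C_c^\infty(B_{1/8})$, let $\chi=\sum_i\chi_0((\cdot-z_i)/h)$, and define
$$\alpha=cN^{-2-t}\chi\cos(Nx_1),\qquad\beta_0=cN^{-2-t}\chi\sin(Nx_1),$$
$$p=1+\Delta\alpha,\qquad q_\theta=\det\nabla^2\phi_\theta+\Delta\beta_0 .$$
Since $Nh\to\infty$, these pairs lie in $\mathcal H$ for small $c$. Also, $q_\theta=(T_0)_\#(1+\Delta\beta)$ with $\beta=\beta_0\circ T_0$, and $\|T_0-\mathrm{Id}\|_\infty\lesssim m/N=o(N^{-t})$. So Lemma 8 applies.

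The translation in $E_i$ shifts the phase of $\beta$ by $\pi m\theta_i$. When every $m\theta_i$ is an integer, we obtain
$$\langle T_\mu(0),e_1\rangle=c^2N^{-1-2t}\Big(\sum_i(-1)^{m\theta_i}\int_{E_i}\chi^2\cos^2(Nx_1)\,\partial_1\Gamma+o(1)\Big).$$
Let the $m\theta_i$ be independent $\mathrm{Binomial}(m,1/2)$ variables, conditioned to be even under the first prior and odd under the second. The values of $T_\mu(0)$ on the two supports are then $\gtrsim N^{-1-2t}$ apart.

It remains to compare the two laws of the data. The density $p$, the mass of each $E_i$ under $q_\theta$, and the restriction of $q_\theta$ to the complement of the balls do not depend on $\theta$. Condition on which observations from $Q$ fall in which ball. With probability tending to one, each ball receives at most $Cnh^d=Ch^{-2t}$ of them.

Consider a ball with $k\le Ch^{-2t}$ observations $Y_1,\dots,Y_k$. Their density relative to the uniform law is $Z(\theta_i)=\prod_jq_\theta(Y_j)$, a polynomial in $\theta_i$. For complex $|\theta_i|\le2$, the function $q_\theta-1$ has mean zero on $E_i$ and is $O(h^t)$ there. Hence
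$$\|Z(\theta_i)\|_{L^2}^2\le(1+Ch^{2t})^k\lesssim1.$$
Cauchy's estimate gives $\|Z^{(m)}\|_{L^2}\lesssim m!$ on $[0,1]$. Up to sign, the difference between the two mixtures of $Z$ is $2^{1-m}$ times its $m$th finite difference with step $1/m$. Its $L^1$ norm is therefore $\lesssim2^{-m}m!/m^m\le1/n$.

The balls are conditionally independent under both priors. The total variation distance is thus $O(L/n)+o(1)\to0$, and
$$\mathfrak M_n\gtrsim N^{-1-2t}\asymp n^{-\kappa_3}(\log n)^{-1-2t}.\qquad∎$$

## 6. Discussion: Toward Other Models

The obstruction behind $\kappa_3$ does not depend on $b$. Since $\partial_1\Gamma$ is real analytic, the cube in Step 3 can be placed inside any fixed open set, after decreasing $R$. The bound therefore persists even if the densities are known to be uniform outside one small, distant patch.

Several questions remain. Theorem 4 identifies the exponent but not the subpolynomial factors. Its estimator requires knowledge of $s$, $t$ and $r_n$, and was not designed for computation. For a known source, we have determined the exponent in all cases only when $d\le6$. Finally, the drift in Lemma 8 requires both densities to oscillate. If the source is known and globally smooth, as for transport quantiles with a uniform reference law, this drift is absent, and the critical radius may be smaller.

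## References

- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5.
- Caja-Lopez, F.-U., Delgadino, M. G. and Kitagawa, J. (2026). Stability of optimal transport maps and second variation of the 2-Monge-Kantorovich distance. arXiv:2605.24232.
- Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.
- Giaquinta, M. and Martinazzi, L. (2012). *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs.* Edizioni della Normale.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- González-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
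- González-Sanz, A. and Sheng, S. (2024). Linearization of Monge-Ampère equations and statistical applications. arXiv:2408.06534.
- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
- Josien, M. (2019). Decomposition and pointwise estimates of periodic Green functions of some elliptic equations with periodic oscillatory coefficients. *Asymptot. Anal.* 112.
- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
- Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
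- Loeper, G. (2005). On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations* 22.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.
- Nitsche, J. A. and Schatz, A. H. (1974). Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
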